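# A Short Proof of Selection Consistency for the Iterative Sequential Lasso in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the theorem of Zhang, Wang, Zhang and Zhang that the iterative sequential lasso (ISLasso) reaches the true model with probability tending to one. The proof consists of an induction and one application of Fubini's theorem. For continuous responses, which those authors assume, it makes their conditions on signal size and dimension unnecessary. For discrete responses the procedure can stall and the unqualified statement is false; we prove it under an explicit rate condition.

**Keywords** Generalized linear model, greedy algorithm, selection consistency, sequential lasso, variable screening.

## 1 Introduction

When a regression has far more features than observations, a basic task is to find the few that affect the response. In a generalized linear model[1], the responses $Y=(y_1,\dots,y_n)^{\mathrm T}$ are independent, and $y_i$ follows a nondegenerate regular exponential family with cumulant function $b$ and natural parameter $\theta_i=(\boldsymbol X\beta)_i$. The design $\boldsymbol X=(X_1,\dots,X_p)$ is deterministic, with $\|X_j\|^2=n$. The log-likelihood at $\gamma\in\mathbb R^p$ is

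$$l(\gamma)=Y^{\mathrm T}\boldsymbol X\gamma-\mathbf 1^{\mathrm T}b(\boldsymbol X\gamma).\tag{1}$$

The relevant features form the set $T_0=\{j:\beta_j\ne0\}$, of size $s_0$.

Luo and Chen[3] proposed to find $T_0$ in linear models by solving successive lasso[2] problems, leaving previously selected features unpenalized. Zhang, Wang, Zhang and Zhang[4] adapted this idea to (1) under the name ISLasso. Their main result, Theorem 3.2 of [4], states that under Conditions C1–C3 below, with $\ln p=o(n^k)$ and $k<1/2$, the selected sets satisfy $\Pr(T_{h^*}=T_0)\to1$ for some $h^*$. They take $Y$ to be continuous (see the paragraph after their Proposition 2.1), although their simulations also include discrete responses.

The argument in [4], the only one we know for this theorem, follows that of [3]. It uses the Karush–Kuhn–Tucker conditions, two-sided bounds on a quadratic form and the construction of a lasso solution. It also invokes a Condition C4 that is not among the theorem's hypotheses.

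None of this is needed. Condition C1 is a strong assumption: unlike its counterpart in [3], it compares the observed statistics that the algorithm maximizes. It is therefore enough to show that these statistics are nonzero, and no quantitative lower bound is required.

The induction we use is the standard one for greedy algorithms, as in Tropp's analysis of the greedy selection ratio[5]. Related recovery results are due to Zhang[6] for noisy least squares, and to Lozano, et al.[7] and Grivas, et al.[8] for binary and more general responses. Yasuda, et al.[9] identified the sequential lasso in linear models with orthogonal matching pursuit. Continuity of the data is used in [3, 4] to exclude zero fitted coefficients and in [9] to exclude ties. Our contribution is to show that these two familiar ideas suffice, and to determine where the theorem stops being true.

Section 2 describes the procedure. Section 3 proves the theorem and then gives two supplements. Section 4 contains counterexamples, and Section 5 concludes.

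## 2 Feature Screening Procedure

Write $\mu(\gamma)=b'(\boldsymbol X\gamma)$ and $\Sigma(\gamma)=\operatorname{diag}b''(\boldsymbol X\gamma)$. Let $\boldsymbol X(T)$ consist of the columns indexed by $T$.

Let $\beta(T)$ be the fit in model $T$ at which the likelihood is expanded. We require only that it is supported on $T$ and, where it exists, is a Borel function of $\boldsymbol X(T)^{\mathrm T}Y$. Within model $T$, (1) depends on the data only through this vector. The requirement thus covers the maximum likelihood estimator (MLE), its Newton approximations and any deterministic point. If the fit depends on the order in which features entered, regard $T$ as an ordered set.

With $\mu$ and $\Sigma$ evaluated at $\beta(T)$, put

$$H=\Sigma-\Sigma\boldsymbol X(T)\big(\boldsymbol X(T)^{\mathrm T}\Sigma\boldsymbol X(T)\big)^{-1}\boldsymbol X(T)^{\mathrm T}\Sigma,\qquad \widetilde X_j=HX_j .$$

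The statistic in equation (12) of [4] is

$$\eta(T,j)=\frac{u(T,j)}{d(T,j)},\qquad u(T,j)=\widetilde X_j^{\mathrm T}\Sigma^{-1}(Y-\mu),\qquad d(T,j)=\widetilde X_j^{\mathrm T}H\widetilde X_j.\tag{2}$$

The denominator is positive unless $X_j$ lies in the span of $\boldsymbol X(T)$. In that case $u(T,j)=0$ and we set $\eta(T,j)=0$. Written out, the numerator is

$$u(T,j)=X_j^{\mathrm T}Y-X_j^{\mathrm T}\mu-X_j^{\mathrm T}\Sigma\boldsymbol X(T)\big(\boldsymbol X(T)^{\mathrm T}\Sigma\boldsymbol X(T)\big)^{-1}\boldsymbol X(T)^{\mathrm T}(Y-\mu).\tag{3}$$

ISLasso selects features as follows.

**Step 0** Start from $T=\varnothing$.

**Step $h$** ($h\ge1$) Compute $\beta(T)$. Add to $T$ an index $j\notin T$ maximizing $|\eta(T,j)|$, with ties broken arbitrarily, and call the new set $T_h$.

A feature enters only with a nonzero coefficient. If the maximum is zero, nothing is selected and we say that the procedure *stalls*.

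The implementation in [4] iterates within each step. Its Condition C1 and its proof describe each selection through a single point $\beta(T)$, and we do the same. The theorem concerns the path $T_1,T_2,\dots$, so the stopping rule plays no part.

## 3 Theoretical Properties

Let $0<a<1$ be fixed. Let $E_n$ be the event that, for every $T\subsetneq T_0$, the fit exists and

$$\max_{j\notin T_0}|\eta(T,j)|\le a\max_{j\in T_0\setminus T}|\eta(T,j)|.\tag{4}$$

The conditions of [4] are the following.

**C1** $\Pr(E_n)\to1$.

**C2** $\min_{j\in T_0}|\beta_j|\ge w_1n^{-\tau_1}$ for constants $w_1>0$ and $\tau_1\ge0$.

**C3** For nonempty $T\subseteq T_0$, the eigenvalues of $\big(\boldsymbol X(T)^{\mathrm T}\Sigma(\beta(T))\boldsymbol X(T)\big)^{-1}$ lie in $[C_1t_0/n,\ C_2t_0/n]$, for constants $C_1,C_2>0$.

In [4], inequality (4) is assumed outright. Since it involves $Y$, we ask only that it hold with probability tending to one. The scale factor $t_0$ appears to stand for $s_0$ there, and we allow any positive value. The main theorem uses C3 only through its consequence that $\boldsymbol X(T_0)$ has full column rank.

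**Theorem 3.1** (Selection consistency) *Let $\boldsymbol X(T_0)$ have full column rank.*

(i) *For any response distribution, on $E_n$ either $T_{s_0}=T_0$ or the procedure stalls at a proper subset of $T_0$.*

(ii) *If $Y$ has a Lebesgue density, such a stall has probability zero. Hence, under* C1 *and with $h^*=s_0$,*

$$\Pr(T_{h^*}=T_0)\ge\Pr(E_n)\to1 .$$

*Proof* (i) Suppose that the current set is $T\subsetneq T_0$ and the procedure does not stall, so that $M=\max_{j\notin T}|\eta(T,j)|>0$. By (4), every $j\notin T_0$ has $|\eta(T,j)|\le aM<M$. The selected index therefore lies in $T_0\setminus T$. Starting from the empty set, $s_0$ such steps exhaust $T_0$.

(ii) Fix $T\subsetneq T_0$ and $j\in T_0\setminus T$. Every term of (3) after the first depends on $Y$ only through $\boldsymbol X(T)^{\mathrm T}Y$. A stall at $T$ thus implies

$$X_j^{\mathrm T}Y=g\big(\boldsymbol X(T)^{\mathrm T}Y\big)$$

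for a fixed Borel function $g$. The graph of $g$ has Lebesgue measure zero by Fubini's theorem. The vector $(\boldsymbol X(T)^{\mathrm T}Y,X_j^{\mathrm T}Y)$ has a density, because the columns involved are linearly independent. So a stall at $T$ has probability zero, and there are only finitely many $T$. ∎

This completes the proof of Theorem 3.2 of [4]. It uses neither C2 nor any restriction on $p$ or $s_0$. It also applies to any positive denominator in (2), provided that the algorithm and C1 use the same one. Part (i) holds however the expansion points are computed.

For discrete responses, as in logistic or Poisson regression, a stall can have positive probability. Conditions C2 and C3 control that probability, once C3 is imposed near the true parameter.

**Theorem 3.2** *Let the fits be MLEs. Assume* C2, *and put $\rho=w_1n^{-\tau_1}$. Suppose that the bounds of* C3 *for $T=T_0$ hold with $\Sigma(\gamma)$ for every $\gamma$ supported on $T_0$ with $\|\gamma-\beta\|\le\rho$. Then, for any response family,*

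$$\Pr(T_{s_0}=T_0)\ge\Pr(E_n)-\frac{C_2^2}{C_1w_1^2}\cdot\frac{s_0t_0}{n^{1-2\tau_1}} .$$

*Proof* By Theorem 3.1(i), it suffices to bound the probability of a stall at some $T\subsetneq T_0$. At such a stall, (3) and the likelihood equations of model $T$ give $\boldsymbol X(T_0)^{\mathrm T}\big(Y-\mu(\beta(T))\big)=0$.

Write $\beta(T)=\beta+rv$, where $r>0$ and $v$ is a unit vector supported on $T_0$. Since $T$ omits a relevant feature, C2 gives $r\ge\rho$. The score $S=\boldsymbol X(T_0)^{\mathrm T}(Y-\mu(\beta))$ therefore satisfies

$$\|S\|\ge v^{\mathrm T}\boldsymbol X^{\mathrm T}\big(\mu(\beta+rv)-\mu(\beta)\big)=\int_0^r v^{\mathrm T}\boldsymbol X^{\mathrm T}\Sigma(\beta+tv)\boldsymbol Xv\,dt\ge\frac{\rho n}{C_2t_0}.$$

This bound does not involve $T$. Also $E\|S\|^2=\operatorname{tr}\big(\boldsymbol X(T_0)^{\mathrm T}\Sigma(\beta)\boldsymbol X(T_0)\big)\le s_0n/(C_1t_0)$, so Markov's inequality finishes the proof. ∎

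Thus C1 gives consistency whenever $s_0t_0=o(n^{1-2\tau_1})$. For fixed $s_0$ and $t_0$ this means $\tau_1<1/2$, which is sharp by Example 4.3.

The dimension $p$ matters only if C1 is to be deduced from a deterministic condition like that of [3]. The next result does this under further assumptions; it is not needed for the theorems above. A superscript $\circ$ marks a quantity computed with $EY$ in place of $Y$.

**Proposition 3.3** *Let the fits be MLEs. Assume* C2, *$s_0^2=o(n)$ and $s_0+\ln p=o(n^{1-2\tau_1})$. Suppose that there are a constant $\delta>0$ and a fixed compact interval $K$ in the natural parameter space such that, for all $T\subsetneq T_0$ and $j\notin T$:*

(a) *the entries of $\boldsymbol X$ are uniformly bounded and $\lambda_{\min}(\boldsymbol X(T_0)^{\mathrm T}\boldsymbol X(T_0))\ge\delta n$;*

(b) *the entries of $\boldsymbol X\beta$ and of $\theta^\circ=\boldsymbol X\beta^\circ(T)$ lie in $K$;*

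(c) *$d^\circ(T,j)\ge\delta n$, and $\eta^\circ$ satisfies* (4).

*Then* C1 *holds with any constant in $(a,1)$, and $\Pr(T_{s_0}=T_0)\to1$ for any response family.*

*Proof* The lower bound on the signal follows [3], and the localization of the MLE is the classical concavity argument, as in [10]. Choose constants with $0<c\le b''\le C$ on a neighbourhood of $K$. All estimates are uniform in $T$ and $j$.

The likelihood equations for $\beta^\circ(T)$ give

$$\sum_{j\in T_0\setminus T}\beta_ju^\circ(T,j)=(\boldsymbol X\beta-\theta^\circ)^{\mathrm T}\big(b'(\boldsymbol X\beta)-b'(\theta^\circ)\big)\ge c\delta n\sum_{j\in T_0\setminus T}\beta_j^2 .$$

Since $d^\circ\le C^3n$, Condition C2 yields

$$\max_{j\in T_0\setminus T}|\eta^\circ(T,j)|\ge c\delta C^{-3}w_1n^{-\tau_1}.\tag{5}$$

Let $\varepsilon=Y-EY$, and let $P$ be the orthogonal projection onto the span of $\boldsymbol X(T_0)$. Then $E\|P\varepsilon\|^2\le Cs_0$, so $r=(1+\|P\varepsilon\|)/c$ is $O_P(\sqrt{s_0})$. By (a), every unit vector $e$ in the span of $\boldsymbol X(T)$ has $\|e\|_\infty=O(\sqrt{s_0/n})$, whence $r\|e\|_\infty=o_P(1)$. With probability tending to one, all such $e$ therefore satisfy

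$$e^{\mathrm T}\big(Y-b'(\theta^\circ+re)\big)\le\|P\varepsilon\|-cr<0 .$$

By concavity the MLE exists, with $\|\boldsymbol X\beta(T)-\theta^\circ\|\le r$ and $\|\boldsymbol X\beta(T)-\theta^\circ\|_\infty=o_P(1)$.

By (b), the $\varepsilon_i$ are uniformly subexponential. Bernstein's inequality and a union bound give $\max_j|X_j^{\mathrm T}\varepsilon|=O_P(\sqrt{n\ln(2p)})$. Hence

$$|u-u^\circ|\le|X_j^{\mathrm T}\varepsilon|+Cr\sqrt n=o_P(n^{1-\tau_1}).$$

The diagonal entries of $\Sigma$ are $1+o_P(1)$ times those of $\Sigma^\circ$, and $z^{\mathrm T}Hz=\min_v\|\Sigma^{1/2}(z-\boldsymbol X(T)v)\|^2$ for every $z$. It follows that $\|H-H^\circ\|=o_P(1)$ in operator norm, so $d/d^\circ=1+o_P(1)$ by (c).

Thus $\eta=(1+o_P(1))\eta^\circ+o_P(n^{-\tau_1})$. Together with (c) and (5), this gives C1 and excludes a stall with probability tending to one. Theorem 3.1(i) now applies. ∎

## 4 Counterexamples

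Let $U,Z,V,W$ be mutually orthogonal centred vectors of squared length $n$. Throughout, $X_1=U$ and $X_2=(4U+3Z)/5$. Each example has one irrelevant column, which may be repeated to make $p$ large.

In Examples 4.2 and 4.3 we take $T_0=\{1,2\}$ and $X_3=Z=(5X_2-4X_1)/3$. Since $H\boldsymbol X(T)=0$, definition (2) gives, for every $Y$,

$$u(\{1\},3)=\tfrac53u(\{1\},2),\qquad\eta(\{1\},3)=\tfrac35\eta(\{1\},2),\qquad\eta(\{2\},3)=-\tfrac34\eta(\{2\},1).\tag{6}$$

For that design, (4) with $a=3/4$ needs checking only at $T=\varnothing$.

### 4.1 Linear Regression

Let $Y\sim N(\boldsymbol X\beta,I)$. Then $\eta(T,j)\sim N\big(\eta^\circ(T,j),1/d(T,j)\big)$, whatever the fit. Conditions C2 (with $\tau_1=0$) and C3 hold in both examples.

**Example 4.1** *The theorem is false if C1 is imposed only on $\eta^\circ$.* Take $X_3=V$, $X_4=qZ+W/n$ with $q=\sqrt{1-n^{-2}}$, and $\beta=(3,2,1,0)^{\mathrm T}$. Then $\eta^\circ(T,3)=1$ whenever $3\notin T$. Table 1 gives the other values for $T\subsetneq T_0$.

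**Table 1** Noiseless statistics in Example 4.1

| $T\cap\{1,2\}$ | $\eta^\circ(T,1)$ | $\eta^\circ(T,2)$ | $\eta^\circ(T,4)$ |
|---|---|---|---|
| $\varnothing$ | $4.6$ | $4.4$ | $1.2q$ |
| $\{1\}$ | – | $2$ | $1.2q$ |
| $\{2\}$ | $3$ | – | $-36q/(16+9n^{-2})$ |
| $\{1,2\}$ | – | – | $0$ |

So $\eta^\circ$ satisfies (4) with $a=3/4$. All denominators are of order $n$ except $d(\{1,2\},4)=1/n$, which gives $\eta(\{1,2\},4)\sim N(0,n)$. With probability tending to one, the procedure selects $1$, then $2$, then the irrelevant feature $4$.

**Example 4.2** *The algorithm and C1 must use the same denominator.* Take $X_3=Z$ and $\beta=(3,2,0)^{\mathrm T}$. The statistics at $T=\varnothing$ converge in probability to $(4.6,4.4,1.2)$, so C1 holds and ISLasso is consistent.

The unweighted partially penalized lasso, which motivates ISLasso in [4], instead selects a maximizer of $|u(T,j)|$ in the linear model[9]. By (6), it selects $1$ and then $3$ with probability tending to one. Theorem 3.1 covers that rule when C1 is stated with $d\equiv1$.

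### 4.2 Regression with Discrete Responses

**Example 4.3** *Without continuity, C1–C3 do not suffice.* Let $\Pr(y_i=m)\propto\exp(m\theta_i-m^2/2)$ for $m\in\mathbb Z$. Here $b'(0)=0$ and $b(\theta+1)=b(\theta)+\theta+\frac12$. Thus $b''$ is positive, continuous and periodic, and the bounds of C3 hold at every parameter value.

Take $X_3=Z=\sqrt{n/2}\,(1,-1,0,\dots,0)^{\mathrm T}$, let $U$ vanish in its first two coordinates, and let $\beta=(1,n^{-1/2},0)^{\mathrm T}$. Condition C2 holds with $\tau_1=1/2$. The parameters $\theta_1=-\theta_2=3/(5\sqrt2)$ do not depend on $n$.

At $T=\varnothing$ the three denominators are equal, and

$$u(\varnothing,1)\ge n\inf b''-O_P(\sqrt n),\qquad u(\varnothing,2)=\tfrac45u(\varnothing,1)+O_P(\sqrt n),\qquad u(\varnothing,3)=O_P(\sqrt n).$$

Hence C1 holds and $\Pr(T_1=\{1\})\to1$. Since $U$ and $Z$ have disjoint supports, (3) gives

$$u(\{1\},3)=\sqrt{n/2}\,(y_1-y_2).$$

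By (6), the procedure stalls at $\{1\}$ when $y_1=y_2$, an event of fixed positive probability. Forcing a choice between the two tied features does not help: a uniformly random choice is wrong half the time, and a choice by index is wrong for one of their two labellings.

## 5 Summary and Conclusions

The selection consistency of ISLasso follows from two facts. Under C1, a nonzero maximal statistic belongs to a relevant feature. For continuous responses, the statistics of the unselected relevant features are almost surely nonzero. This proves the theorem of [4] with fewer hypotheses and with $h^*=s_0$.

The statement does not extend unchanged to discrete responses or to a deterministic version of C1. Theorem 3.2 and Proposition 3.3 establish it in those settings under explicit additional conditions.
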